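# THE CORE CONSISTENCY OF A NOISY TENSOR UNDER COMPRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

The Core Consistency Diagnostic is a standard tool for choosing the number $R$ of components in a PARAFAC model. It is known to survive modewise compression when the model is exact and the rowspaces of the compression matrices contain the fibers of the tensor. Noisy data violate the first condition, and random compression violates the second. We remove both. For a tensor with a nondegenerate least squares fit, we refit the model after compression and bound the change in its core linearly in the distortion of three Gram matrices. At fixed conditioning and explained variance, Gaussian or random orthonormal compression to $O(R^2/\varepsilon^2)$ indices per mode preserves the core to Frobenius error $\varepsilon$, whatever the size of the tensor. We prove a matching lower bound for every data-independent modewise compression and every estimator. We also show that the error of Tucker compression is quadratic in the discarded part, and we characterize the compressions that preserve the diagnostic exactly.

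**Index Terms:** PARAFAC, core consistency, CORCONDIA, sketching, lower bounds

## 1. Introduction

Fitting a PARAFAC model requires a choice of the number of components. The Core Consistency Diagnostic (CORCONDIA) of Bro and Kiers [1] guides this choice by comparing a least squares core with a superdiagonal target. Since large tensors are often compressed at random before being decomposed [2], one would like to compute the diagnostic on the compressed tensor.

Tsitsikas and Papalexakis [3] proved that CORCONDIA is unchanged if the tensor has an exact PARAFAC decomposition and its fibers lie in the rowspaces of row-orthonormal compression matrices. However, an exact model with full column rank factors always scores 100, and a random rowspace almost surely misses the fibers. Their theorem therefore leaves open the behavior they observed experimentally, namely that random compression approximately retains the score of noisy data. We know of no later guarantee for this problem.

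Related results treat sketched least squares with a design that does not depend on the sketch. They include the modewise embeddings of Iwen et al. [4], the core recovery bounds of Sun et al. [5], and the sharp analysis of Epperly and Webber [6]. Other work preserves the cost of a low-rank fit [7, 8] or recovers a low-rank tensor from random measurements [9]. In our problem the factors are refitted, so they depend on the sketch, and we have to control their pseudoinverses. Our contributions are:

- **A bound for noisy tensors and general compression.** The compressed tensor has a best fit, and its core differs from the original one by at most a multiple of a Gram matrix distortion (Claim 5).
- **Optimal sizes for random compression.** Order $R^2/\varepsilon^2$ indices per mode are sufficient (Claim 7) and necessary (Claim 8) for preserving the core. The rate $\varepsilon^{-2}$ is necessary even for the score alone.
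- **Tucker compression and exact preservation.** We prove a quadratic error bound for Tucker compression (Claim 6), and a necessary and sufficient condition for exact preservation (Claims 1 and 9).

## 2. Problem Formulation

### 2.1. Notation & Definitions

All tensors are real and have three modes, and $\mathcal X\in\mathbb R^{I_1\times I_2\times I_3}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Norms:** $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\sigma_k$ is the $k$-th largest singular value.

**Unfolding:** $X_{(n)}$ is the matrix whose columns are the mode-$n$ fibers of $\mathcal X$. Its range is the mode-$n$ *fiber space*.

**n-Mode Product:** $\mathcal X\times_nU$ is the tensor with mode-$n$ unfolding $UX_{(n)}$.

### 2.2. Tensor Decompositions

For matrices $A_n\in\mathbb R^{I_n\times R}$ with columns $a_{nr}$, the PARAFAC model is

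$$\mathcal T=[\![A_1,A_2,A_3]\!]=\sum_{r=1}^R a_{1r}\circ a_{2r}\circ a_{3r}.$$

Its unfoldings are $T_{(n)}=A_nK_n^T$, where $K_n$ is the Khatri–Rao product of the other two factors. The model is *balanced* if $\|a_{1r}\|=\|a_{2r}\|=\|a_{3r}\|$ for every $r$. Some scaling convention is needed for the diagnostic to be well defined, and we use this one.

A *fit* of $\mathcal X$ is a balanced $R$-component model that globally minimizes $\|\mathcal X-\mathcal T\|$. Every fit satisfies the normal equations

$$X_{(n)}K_n=T_{(n)}K_n=A_nK_n^TK_n. \tag{1}$$

A TUCKER3 model has the form $\mathcal H\times_1V_1\times_2V_2\times_3V_3$, where each $V_n$ has orthonormal columns.

### 2.3. Core Consistency Diagnostic

The core of a fit and its CORCONDIA are

$$\mathcal G=\mathcal X\times_1A_1^+\times_2A_2^+\times_3A_3^+,\qquad \operatorname{cc}(\mathcal G)=100\left(1-\frac{\|\mathcal G-\mathcal I\|^2}{R}\right),$$

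where $\mathcal I=\sum_re_r\circ e_r\circ e_r$. Neither changes when $\mathcal X$ is multiplied by a positive number.

A *relabeling* permutes the components and flips the signs of an even number of vectors within each component. Relabelings act on cores as a group of at most $R!\,4^R$ isometries that fix $\mathcal I$. Let $d(\mathcal G,\mathcal G')$ be the Frobenius distance minimized over relabelings. If $d(\mathcal G,\mathcal G')\le\varepsilon$, then

$$|\operatorname{cc}(\mathcal G')-\operatorname{cc}(\mathcal G)|\le\frac{100}{R}\,\varepsilon\,\bigl(2\|\mathcal G-\mathcal I\|+\varepsilon\bigr). \tag{2}$$

For $\operatorname{cc}(\mathcal G)\ge0$ and $\varepsilon\le1$, this is at most $300\varepsilon/\sqrt R$. It therefore suffices to bound $d$.

## 3. Proposed Analysis

For matrices $U_n\in\mathbb R^{L_n\times I_n}$ with $L_n\le I_n$, the compressed tensor is

$$\mathcal X'=\mathcal X\times_1U_1\times_2U_2\times_3U_3 .$$

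Its core $\mathcal G'$ is always computed from a fit of $\mathcal X'$ itself.

We begin with the lossless case. It extends the result of [3] to inexact models, using the classical argument for orthogonal compression [10, 11].

**Claim 1.** *Let $R\le\operatorname{rank}\mathcal X$. Suppose that each $U_n$, with any number of rows, acts on the mode-$n$ fiber space as a positive multiple of an isometry. Then $\mathcal X$ and $\mathcal X'$ have the same set of cores.*

*Proof.* We may take the multiples to be 1. A fit has rank exactly $R$, since otherwise an additional rank-one term would reduce its nonzero error. Hence each $K_n$ has full column rank, because a dependence among its columns would allow one term to be eliminated. By (1), the columns of $A_n$ lie in the mode-$n$ fiber space.

The same holds for $\mathcal X'$, which has the same rank. So $A_n\mapsto U_nA_n$ is a bijection between the fits of the two tensors. Finally, for every mode-$n$ fiber $x$ we have $(U_nA_n)^+U_nx=(A_n^TA_n)^+A_n^Tx=A_n^+x$. ∎

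For lossy compression we need to quantify how well the fit is determined. Suppose that $\mathcal X$ has a fit $\mathcal T$ with full column rank factors. From now on, we rescale $\mathcal X$ so that $\min_n\sigma_R(A_n)=1$. For $0<\gamma\le1$, we call $\mathcal X$ **$(\gamma,\kappa)$-regular** if $\|X_{(n)}\|_2\le\kappa$ for all $n$ and

$$\|\mathcal X-\mathcal S\|^2-\|\mathcal X-\mathcal T\|^2\ge\gamma\|\mathcal S-\mathcal T\|^2\quad\text{whenever }\operatorname{rank}\mathcal S\le R. \tag{3}$$

An equivalent form of (3) is

$$2\langle\mathcal X-\mathcal T,\mathcal S-\mathcal T\rangle\le(1-\gamma)\|\mathcal S-\mathcal T\|^2 .$$

An exact model has $\gamma=1$. For $\gamma<1$, the condition says that $\mathcal T$ remains optimal when the residual is multiplied by $1/(1-\gamma)$. We also write $\beta=\|\mathcal X\|^2/\|\mathcal T\|^2\ge1$ for the reciprocal of the explained fraction of variance.

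Condition (3) does not require a small residual, and it excludes almost nothing.

**Claim 2.** *Outside a set of Lebesgue measure zero, every tensor that has a fit satisfies (3) for some $\gamma>0$.*

*Proof.* We use Asplund's convex function [12],

$$f(\mathcal X)=\sup_{\operatorname{rank}\mathcal S\le R}\bigl(2\langle\mathcal X,\mathcal S\rangle-\|\mathcal S\|^2\bigr)\le\|\mathcal X\|^2 .$$

By Alexandrov's theorem, $f$ has a second-order expansion at almost every $\mathcal X$. If such an $\mathcal X$ has a fit $\mathcal T$, then $2\mathcal T$ is a subgradient, and hence the gradient. So for some $\Lambda\ge1$ and all small $\mathcal H$,

$$f(\mathcal X+\mathcal H)\le f(\mathcal X)+2\langle\mathcal T,\mathcal H\rangle+\Lambda\|\mathcal H\|^2 .$$

Since $f$ grows at most quadratically, this holds for all $\mathcal H$ after increasing $\Lambda$. Bounding the left side from below by the term of any $\mathcal S$ gives

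$$\|\mathcal X-\mathcal S\|^2-\|\mathcal X-\mathcal T\|^2\ge2\langle\mathcal H,\mathcal S-\mathcal T\rangle-\Lambda\|\mathcal H\|^2 .$$

Take $\mathcal H=(\mathcal S-\mathcal T)/\Lambda$. ∎

For a regular tensor, let $Q_n$ be an orthonormal basis of the range of $K_n$, and let $P_n=A_nA_n^+$. As $K_n$ consists of columns of a Kronecker product of two factors, $\sigma_R(K_n)\ge1$. Together with (1), this gives

$$X_{(n)}Q_n=T_{(n)}Q_n,\qquad \sigma_R(T_{(n)}Q_n)=\sigma_R(T_{(n)})\ge1,\qquad 1\le\|A_n\|_2\le\kappa,\qquad\|\mathcal X\|^2\le\beta R\kappa^2. \tag{4}$$

We measure a compression one mode at a time. Define

$$M_1=X_{(1)},\qquad M_2=(\mathcal X\times_1U_1)_{(2)},\qquad M_3=(\mathcal X\times_1U_1\times_2U_2)_{(3)},$$

$$\delta=\max_n\|M_n^TU_n^TU_nM_n-M_n^TM_n\|_2 .$$

The *distortion* $\delta$ is the error studied in approximate matrix multiplication [13]. It vanishes under the hypotheses of [3].

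Our plan is to rotate $\mathcal X'$ back toward $\mathcal X$. The remaining difference can be as large as $\sqrt\delta$, even in spectral norm. The next claim splits it into a part of order $\delta$ and a part that is orthogonal to the model on both sides.

**Claim 3.** *Let $M,M'$ be matrices of equal size with $\|M\|_2\le\kappa$, where $\kappa\ge1$, and $\|M'^TM'-M^TM\|_2\le\delta\le1/8$. Let $Q$ have $R$ orthonormal columns, with $\sigma_R(MQ)\ge1/2$. Then there is an orthogonal matrix $O$ such that $OM'-M=F+N$, where*

$$\|F\|\le9\kappa\sqrt R\,\delta,\qquad\|N\|_2\le8\kappa\sqrt\delta,\qquad NQ=0,\qquad N^TMQ=0 .$$

*Proof.* Put $\Delta=M'^TM'-M^TM$, and take polar decompositions $MQ=ZJ$ and $M'Q=Z'J'$. Then $J'^2-J^2=Q^T\Delta Q$, so the eigenvalues of $J$ and $J'$ are at least $1/2$ and $1/3$, respectively. Testing the identity

$$J'(J'-J)+(J'-J)J=Q^T\Delta Q$$

against an extremal eigenvector of $J'-J$ gives $\|J'-J\|_2\le2\delta$.

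Let $H=Z^TM$ and $H'=Z'^TM'$. Since $J'(H'-H)=Q^T\Delta-(J'-J)H$, we obtain $\|H'-H\|_2\le9\kappa\delta$.

Complete $Z$ and $Z'$ to orthogonal matrices by $Z_\perp$ and $Z'_\perp$. Put $V=Z_\perp^TM$ and $V'=Z_\perp'^TM'$. Then $VQ=V'Q=0$, and

$$\|V'^TV'-V^TV\|_2=\|\Delta-H'^TH'+H^TH\|_2\le\delta+9\kappa\delta(2\kappa+9\kappa\delta)\le30\kappa^2\delta .$$

Choose an orthogonal $O_\perp$ that makes $O_\perp V'V^T$ symmetric positive semidefinite. Set $D=O_\perp V'-V$ and $W=O_\perp V'+V$. Direct expansion gives

$$DW^T=WD^T,\qquad WW^T\succeq DD^T,\qquad D^TW+W^TD=2(V'^TV'-V^TV).$$

Suppose that $\sigma=\|D\|_2>0$, and take unit vectors with $Du=\sigma v$ and $D^Tv=\sigma u$. Then $Wu=DW^Tv/\sigma$, and so

$$60\kappa^2\delta\ge\|(D^TW+W^TD)u\|=\|(\sigma^{-1}D^TD+\sigma\,\mathrm{Id})W^Tv\|\ge\sigma\|W^Tv\|\ge\sigma^2 .$$

The claim follows with $O=ZZ'^T+Z_\perp O_\perp Z_\perp'^T$, $F=Z(H'-H)$ and $N=Z_\perp D$, since $F$ has rank at most $R$. ∎

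The larger part $N$ affects the fitting problem only to second order. To see this, let $T$ be a matrix of rank $R$ with $\sigma_R(T)\ge1$, and suppose that $N^TT=0$ and $NT^T=0$. Then every matrix $S$ of rank at most $R$ satisfies

$$2|\langle N,S-T\rangle|\le\|N\|_2\,\|S-T\|^2 . \tag{5}$$

Indeed, we may assume $\|N\|_2=1$. The Eckart–Young theorem then gives $\|T\pm N-S\|^2\ge\|N\|^2$, which expands to (5).

We also need to pass from nearby models to nearby factors. Robust uniqueness results of this kind appear in [14, 15]. We prove a version whose constants do not depend on $R$, since the optimal compression size relies on this.

**Claim 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal T=[\![A_1,A_2,A_3]\!]$ and $\mathcal S=[\![B_1,B_2,B_3]\!]$ be balanced, and let all $R$ singular values of each $A_n$ lie in $[1,\kappa]$. If $t=\|\mathcal S-\mathcal T\|\le c_0/\kappa$, then after a relabeling, $\|B_n-A_n\|\le C\kappa t$ for every $n$.*

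*Proof.* We first allow the three vectors of each component of $\mathcal S$ to be rescaled by any numbers with product 1. Balance is restored at the end.

*Step 1: the case $\mathcal T=\mathcal I$.* Let $\|\mathcal S-\mathcal I\|\le t$. The unfoldings of $\mathcal S$ have rank $R$, so the square matrices $B_n$ are invertible. Let $D_k$ be the frontal slices of $\mathcal S-\mathcal I$, and put $t_k=\|D_k\|$ and $D(y)=\sum_ky(k)D_k$. Then $\sum_kt_k^2\le t^2$ and $\|D(y)\|\le t\|y\|$.

Let $y_r^T$ be row $r$ of $B_3^{-1}$. Rescale so that an entry of $y_r$ of largest modulus, in position $k=k(r)$, equals 1, and write $y_r=e_k+z_r$. Contracting $\mathcal S$ with $y_r$ in mode 3 gives

$$b_{1r}b_{2r}^T=\operatorname{diag}(y_r)+D(y_r).$$

The distance from $\operatorname{diag}(y_r)$ to the matrices of rank one is $\|z_r\|$. Hence $\|z_r\|\le\|D(y_r)\|\le t_k+t\|z_r\|$, and therefore

$$\|z_r\|\le2t_k,\qquad\|b_{1r}b_{2r}^T-e_ke_k^T\|\le4t_k .$$

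Rescale $b_{1r}$ and $b_{2r}$ so that $b_{2r}(k)=1$. Column $k$ and row $k$ of the last matrix then give $\|b_{1r}-e_k\|\le4t_k$ and $\|b_{2r}-e_k\|\le8t_k$.

The same argument with modes 1 and 3 exchanged shows that $b_{2r}$ and $b_{3r}$ lie within angle $Ct$ of a common coordinate axis. This must be axis $k(r)$. For $s\ne r$, the vector $y_s$ is within angle $Ct$ of axis $k(s)$ and is orthogonal to $b_{3r}$, so $k(s)\ne k(r)$.

After a permutation we may thus assume $k(r)=r$. Summing squares over $r$ bounds $\|B_1-\mathrm{Id}\|$, $\|B_2-\mathrm{Id}\|$ and $\|B_3^{-1}-\mathrm{Id}\|$ by $4t$, $8t$ and $2t$. Hence $\|B_n-\mathrm{Id}\|\le8t$ for every $n$.

*Step 2: general $\mathcal T$.* The model with factors $A_n^+B_n$ is within $t$ of $\mathcal I$. By Step 1, we can permute and rescale so that $\|A_n^+B_n-\mathrm{Id}\|\le8t$. It follows that $\|P_nB_n-A_n\|\le8\kappa t$.

Next, multiply $\mathcal S-\mathcal T$ by $\mathrm{Id}-P_1$, $A_2^+$ and $A_3^+$ in its three modes. The result has norm at most $t$. Its first unfolding is $(\mathrm{Id}-P_1)B_1K^T$, where $K$ is the Khatri–Rao product of $A_3^+B_3$ and $A_2^+B_2$. Since $\sigma_R(K)\ge(1-8t)^2\ge1/2$, we get $\|(\mathrm{Id}-P_1)B_1\|\le2t$. The other modes are treated in the same way, so $\|B_n-A_n\|\le10\kappa t$.

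*Step 3: balancing.* Let $\lambda_r\ge1$ be the common norm of the $a_{nr}$, and let $\xi_r=\max_n\|b_{nr}-a_{nr}\|\le1/2$. The three norms $\|b_{nr}\|$ and their geometric mean lie in $[\lambda_r-\xi_r,\lambda_r+\xi_r]$. Balancing therefore moves each $b_{nr}$ by at most $2\xi_r$, and $\sum_r\xi_r^2\le3(10\kappa t)^2$. The resulting model differs from the given balanced model only by a relabeling. ∎

We can now prove the main result.

**Claim 5 (main result).** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal X$ be $(\gamma,\kappa)$-regular with core $\mathcal G$. Suppose that $\|M_n\|_2\le\kappa$ for every $n$, and that*

$$\delta\le\frac{c\,\gamma^2}{\kappa^2\sqrt R}.$$

*Then $\mathcal X'$ has a fit. Every fit of $\mathcal X'$ has full column rank factors, and its core satisfies*

$$d(\mathcal G',\mathcal G)\le\frac{C\kappa^3\sqrt R}{\gamma}\,\delta .$$

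*Proof.* Put $\eta=\kappa\sqrt R\,\delta\le c\gamma^2/\kappa$. The constants $C$ below do not depend on $c$, and every smallness condition we use holds once $c$ is small enough.

*Step 1: alignment.* Pad each $U_n$ with zero rows to make it square. Starting from $\mathcal Y_0=\mathcal X$, we construct orthogonal matrices $O_n$ such that

$$\mathcal Y_n:=\mathcal Y_{n-1}\times_nO_nU_n=\mathcal Y_{n-1}+\mathcal F_n+\mathcal N_n .$$

Writing $N_n$ for the mode-$n$ unfolding of $\mathcal N_n$, we require

$$\|\mathcal F_n\|\le C\eta,\qquad\|N_n\|_2\le8\kappa\sqrt\delta\le\gamma/6,\qquad P_nN_n=0,\qquad N_nQ_n=0 . \tag{6}$$

Assume that this has been done for all modes $m<n$, and let $M=(\mathcal Y_{n-1})_{(n)}$. The earlier paddings and rotations multiply $M_n$ on the right by a matrix with orthonormal rows. So $\|M\|_2\le\kappa$, and the Gram matrices of $M$ and $M'=U_nM$ differ by at most $\delta$ in spectral norm.

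For $m<n$, the identity $A_m^TN_m=0$ implies $(\mathcal N_m)_{(n)}K_n=0$. By (4),

$$MQ_n=T_{(n)}Q_n+E,\qquad E=\sum_{m<n}(\mathcal F_m)_{(n)}Q_n,\qquad\|E\|\le C\eta\le1/2 .$$

Thus $\sigma_R(MQ_n)\ge1/2$, and Claim 3 provides $O_n$, $F$ and $N$. The matrix $T_{(n)}Q_n$ has the same range as $A_n$, and its singular values are at least 1. Since $N^TMQ_n=0$,

$$\|P_nN\|\le\|N^TT_{(n)}Q_n\|=\|N^TE\|\le C\eta .$$

The tensors with mode-$n$ unfoldings $F+P_nN$ and $(\mathrm{Id}-P_n)N$ therefore satisfy (6). After three steps we have

$$\mathcal Y:=\mathcal Y_3=\mathcal X+\mathcal F+\mathcal N_1+\mathcal N_2+\mathcal N_3,\qquad\|\mathcal F\|\le C\eta ,$$

and $\mathcal Y$ is the image of $\mathcal X'$ under an isometry in each mode.

*Step 2: the new fit.* Let $\operatorname{rank}\mathcal S\le R$ and $t=\|\mathcal S-\mathcal T\|$. By (6), inequality (5) applies to $\mathcal N_n$ in the mode-$n$ unfolding. Together with (3), this gives

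$$\begin{aligned}\|\mathcal Y-\mathcal S\|^2-\|\mathcal Y-\mathcal T\|^2&=\|\mathcal X-\mathcal S\|^2-\|\mathcal X-\mathcal T\|^2-2\langle\mathcal Y-\mathcal X,\mathcal S-\mathcal T\rangle\\&\ge\gamma t^2-C\eta t-\tfrac{\gamma}{2}t^2 .\end{aligned}$$

So every model that approximates $\mathcal Y$ at least as well as $\mathcal T$ does has $t\le C\eta/\gamma\le c_0/\kappa$. By Claim 4, its balanced factors satisfy, after a relabeling,

$$\|B_n-A_n\|\le\theta:=C\kappa\eta/\gamma\le1/2 . \tag{7}$$

A minimizing sequence thus has bounded balanced factors, and a fit of $\mathcal Y$ exists. Every fit obeys (7), so $\sigma_R(B_n)\ge1/2$. This forces $\operatorname{rank}\mathcal Y\ge R$, because a tensor of smaller rank would equal its own fit. By Claim 1, the fits of $\mathcal X'$ and $\mathcal Y$ correspond under the isometries and have the same cores.

*Step 3: the new core.* We have $\|A_n^+\|_2\le1$ and $\|B_n^+\|_2\le2$. For matrices of full column rank, Wedin's identity [16] reads

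$$B^+-A^+=-B^+(B-A)A^++(B^TB)^{-1}(B-A)^T(\mathrm{Id}-AA^+).$$

It gives $\|B_n^+-A_n^+\|\le6\theta$. We now expand $\mathcal G'=\mathcal Y\times_1B_1^+\times_2B_2^+\times_3B_3^+$ using Step 1.

- In the term coming from $\mathcal X$, replace $B_n^+$ by $A_n^+$ one mode at a time. Each replacement costs at most $4\|(B_n^+-A_n^+)X_{(n)}\|\le24\kappa\theta$, and the end result is $\mathcal G$.
- The term coming from $\mathcal F$ has norm at most $8\|\mathcal F\|\le C\eta$.
- Since $A_n^+N_n=0$, the term coming from $\mathcal N_n$ has norm at most $4\|(B_n^+-A_n^+)N_n\|\le4\theta$.

Altogether, $\|\mathcal G'-\mathcal G\|\le C\kappa^2\eta/\gamma=C\kappa^3\sqrt R\,\delta/\gamma$. ∎

## 4. Evaluation of Compression Schemes

We apply Claim 5 to the three schemes that were compared experimentally in [3].

- **Tucker:** $U_n^T$ is the mode-$n$ factor of a TUCKER3 approximation $\widehat{\mathcal X}$ of $\mathcal X$.
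- **Gaussian:** $U_n$ has independent $N(0,1/L_n)$ entries.
- **Orthonormal:** $U_n$ is $\sqrt{I_n/L_n}$ times a uniformly random matrix with orthonormal rows.

The scalar normalizations have no effect on the core. Random matrices are independent across modes. Any mode may be left uncompressed, and conditions on $L_n$ refer only to the compressed modes.

**Claim 6.** *Let $\mathcal X$ be $(\gamma,\kappa)$-regular, let each $U_n$ have orthonormal rows, and put $\rho=\max_n\|(\mathrm{Id}-U_n^TU_n)X_{(n)}\|_2$. If $\rho^2\le c\gamma^2/(\kappa^2\sqrt R)$, then $\mathcal X'$ has a fit, and every fit satisfies*

$$d(\mathcal G',\mathcal G)\le C\kappa^3\sqrt R\,\rho^2/\gamma .$$

*For Tucker compression, $\rho\le\|\mathcal X-\widehat{\mathcal X}\|$. If the rows of $U_n$ are leading left singular vectors of $X_{(n)}$, then $L_n\ge C\kappa^5\beta R^{3/2}/(\gamma^2\varepsilon)$ guarantees $d(\mathcal G',\mathcal G)\le\varepsilon$ for any $0<\varepsilon\le1$.*

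*Proof.* Each $M_n$ equals $X_{(n)}$ multiplied on the right by a contraction. Hence $\|M_n\|_2\le\kappa$ and $\delta=\max_n\|(\mathrm{Id}-U_n^TU_n)M_n\|_2^2\le\rho^2$, so Claim 5 applies. The second statement holds because $\mathrm{Id}-U_n^TU_n$ annihilates $\widehat X_{(n)}$. The third follows from $\sigma_{L_n+1}(X_{(n)})^2\le\|\mathcal X\|^2/L_n\le\beta R\kappa^2/L_n$. ∎

The rowspace condition of [3] is the case $\rho=0$. A random rowspace of small dimension is typically nearly orthogonal to the fibers, yet the distortion $\delta$ can still be small.

**Claim 7.** *Let $\mathcal X$ be $(\gamma,\kappa)$-regular, and let $0<\varepsilon,q\le1$. Use Gaussian or Orthonormal compression with*

$$L_n\ge\frac{C\kappa^{10}}{\gamma^4}\cdot\frac{R\,\bigl(\beta R+\log(1/q)\bigr)}{\varepsilon^2}.$$

*With probability at least $1-q$, the tensor $\mathcal X'$ has a fit, and every fit satisfies $d(\mathcal G',\mathcal G)\le\varepsilon$. In particular, (2) holds.*

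*Proof.* Put $p=\log(15/q)>2$ and $h=\sqrt{(\beta R+p)/\min_nL_n}\le1$, with the minimum taken over the compressed modes. Call a tensor $\mathcal Z$ *$\mu$-bounded* if its three unfoldings have spectral norm at most $\mu$ and $\|\mathcal Z\|\le\mu\sqrt{\beta R}$. By (4), $\mathcal X$ is $\kappa$-bounded.

Compress one mode of a fixed $\mu$-bounded tensor, say the first, with a matrix $U$ having $L$ rows. Consider the five random variables

$$f_0=\|Z_{(1)}^T(U^TU-\mathrm{Id})Z_{(1)}\|_2,\qquad f_m=\|(\mathcal Z\times_1U)_{(m)}\|_2\ \ (m=1,2,3),\qquad f_4=\|\mathcal Z\times_1U\| .$$

Writing $|f|_p=(\mathbb E|f|^p)^{1/p}$, we will show that

$$|f_0|_p\le C\mu^2h,\qquad|f_m|_p\le C\mu\ \ (m=1,2,3),\qquad|f_4|_p\le C\mu\sqrt{\beta R}. \tag{8}$$

*Gaussian case.* Let $\widehat\Sigma$ be the sample covariance of $L$ independent $N(0,\Sigma)$ vectors, and put $r=\operatorname{tr}\Sigma/\|\Sigma\|_2$. Koltchinskii and Lounici [17, Corollary 2] proved that for all $u\ge1$, with probability at least $1-e^{-u}$,

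$$\|\widehat\Sigma-\Sigma\|_2\le C\|\Sigma\|_2\left(\sqrt{\frac{r+u}{L}}+\frac{r+u}{L}\right).$$

Apply this to $\Sigma=Z_{(1)}^TZ_{(1)}$, which has norm at most $\mu^2$ and trace at most $\beta R\mu^2$. Integrating the tail gives the bound on $f_0$. The bound on $f_1$ follows from $f_1^2\le\mu^2+f_0$.

For $f_2$, let $Z_i=\mathcal Z(i,:,:)$. Then $f_2^2=\|\Gamma\|_2$, where

$$\Gamma=\sum_{i,j}(U^TU)_{ij}Z_iZ_j^T,\qquad\mathbb E\Gamma=Z_{(2)}Z_{(2)}^T .$$

For a fixed matrix $W$ we have $\operatorname{Var}\langle U^TU,W\rangle\le2\|W\|^2/L$. Applying this to each entry of $\Gamma$ gives

$$\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le\frac2L\sum_{i,j}\|Z_iZ_j^T\|^2=\frac2L\Bigl\|\sum_iZ_i^TZ_i\Bigr\|^2=\frac2L\|Z_{(3)}Z_{(3)}^T\|^2\le\frac{2\beta R\mu^4}{L}\le2\mu^4 .$$

Hence $\mathbb Ef_2\le2\mu$, and likewise $\mathbb Ef_3\le2\mu$. Also $\mathbb Ef_4^2=\|\mathcal Z\|^2$. The functions $f_2,f_3,f_4$ are $(\mu/\sqrt L)$-Lipschitz in the standard Gaussian matrix $\sqrt L\,U$. Gaussian concentration gives $|f-\mathbb Ef|_p\le C\mu\sqrt{p/L}\le C\mu$ for each of them, which proves (8).

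*Orthonormal case.* We use a Jensen comparison in the spirit of [18]. Write a standard Gaussian $L\times I_1$ matrix as $\Omega=(\Omega\Omega^T)^{1/2}H$. The matrix $H$ is uniformly distributed with orthonormal rows and is independent of $\Omega\Omega^T$. Therefore

$$\mathbb E[\Omega^T\Omega/L\mid H]=(I_1/L)\,H^TH .$$

Each $f_m^p$ is a convex function of $U^TU$ on the positive semidefinite cone. Indeed, $f_0$ is the norm of an affine function, while $f_1^2,\dots,f_4^2$ are suprema of linear functions and $p\ge2$. By Jensen's inequality, the Orthonormal moments are at most the Gaussian ones, so (8) holds again.

*Conclusion.* By Markov's inequality, with probability at least $1-5e^{-p}$, each of the five variables is at most $e$ times its bound in (8). On this event the step has distortion at most $C\mu^2h$, and its output is $C\mu$-bounded.

Apply this to the modes in order, conditioning on the earlier matrices. With probability at least $1-15e^{-p}=1-q$, we have $\|M_n\|_2\le C\kappa$ for all $n$, and $\delta\le C\kappa^2h$. The hypothesis makes $h$ at most a sufficiently small multiple of $\varepsilon\gamma^2/(\kappa^5\sqrt R)$. Claim 5, with $C\kappa$ in place of $\kappa$, completes the proof. ∎

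To show that this size cannot be reduced, we need noisy tensors whose fits are known. Let $\mathcal T$ be as in Claim 4, with orthogonal columns in each factor. Let $\mathcal E$ be a linear combination of tensors $a_{1i}\circ a_{2j}\circ a_{3k}$ with $i,j,k$ pairwise distinct. Then

$$|\langle\mathcal E,\mathcal S-\mathcal T\rangle|\le C\kappa^3\|\mathcal E\|\,\|\mathcal S-\mathcal T\|^2\quad\text{whenever }\operatorname{rank}\mathcal S\le R. \tag{9}$$

If $t=\|\mathcal S-\mathcal T\|>c_0/\kappa$, this follows from the Cauchy–Schwarz inequality. Otherwise, Claim 4 gives factors $A_n+\Delta_n$ of $\mathcal S$ with $\|\Delta_n\|\le C\kappa t$. Each term linear in the $\Delta_n$ contains two vectors from the same component of $\mathcal T$, so it is orthogonal to $\mathcal E$. The remaining terms have total norm at most $C\kappa^3t^2$, which proves (9).

**Claim 8.** *Let $R\ge3$ and $0<\varepsilon\le c$, and let $I_1$ be sufficiently large in terms of $R$ and $\varepsilon$. Let $U_1\in\mathbb R^{L\times I_1}$ have any distribution that does not depend on $\mathcal X$. Consider any estimator that sees $U_1$ and $\mathcal X\times_1U_1$. Suppose that it succeeds with probability at least $2/3$ on every $(1/2,2)$-regular $\mathcal X\in\mathbb R^{I_1\times R\times R}$ with $\beta\le2$.*

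*(a) If success means estimating $\operatorname{cc}(\mathcal G)$ within $\varepsilon/R$, then $L\ge c/\varepsilon^2$.*

*(b) If success means estimating $\mathcal G$ within $\varepsilon$ in the distance $d$, then $L\ge cR^2/\varepsilon^2$.*

*Proof.* We may assume $L\le R^2/\varepsilon^2\le I_1$. The index $j+1$ is read cyclically in $\{1,\dots,R\}$.

*Step 1: a family of regular tensors.* Let $\mathbb V$ be the space of $R\times R$ matrices $\Theta$ with $\Theta_{jj}=\Theta_{j+1,j}=0$ for all $j$. Its dimension is $m=R(R-2)\ge R^2/3$. For $\Theta\in\mathbb V$ and orthonormal $\omega_1,\dots,\omega_{2R}\in\mathbb R^{I_1}$, define

$$\mathcal X_\Theta=\sum_r\omega_r\circ e_r\circ e_r+\sum_{i,j}\Theta_{ij}\,\omega_i\circ e_j\circ e_{j+1}+\frac14\sum_j\omega_{R+j}\circ e_j\circ e_{j+1}.$$

Call the first sum $\mathcal T$. Apply (9) to the second sum, and (5) to the mode-1 unfolding of the third. This gives

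$$2\langle\mathcal X_\Theta-\mathcal T,\mathcal S-\mathcal T\rangle\le\bigl(C\|\Theta\|+\tfrac14\bigr)\|\mathcal S-\mathcal T\|^2 .$$

So there is an absolute constant $0<\theta_0\le1/4$ such that, for $\|\Theta\|\le\theta_0$, the model $\mathcal T$ is the fit and (3) holds with $\gamma=1/2$. The unfoldings of $\mathcal X_\Theta$ have spectral norm at most $1+\theta_0+1/4\le2$, and $\beta\le2$. The core is

$$\mathcal G_\Theta=\mathcal I+\sum_{i,j}\Theta_{ij}\,e_i\circ e_j\circ e_{j+1},$$

which does not depend on the $\omega_i$.

*Step 2: reduction to a Gaussian model.* Choose the frame $(\omega_i)$ uniformly at random. Write $U_1=WH$, where $H$ has $L$ orthonormal rows and $W,H$ are determined by $U_1$. Define $L\times R$ matrices $\Xi,\Xi'$ by

$$[\Xi\ \ \Xi']=\sqrt{I_1}\,H[\omega_1\cdots\omega_{2R}].$$

This matrix is independent of $U_1$. It is distributed as $\sqrt{I_1}$ times an $L\times2R$ corner of a Haar orthogonal matrix. For fixed $L$ and $R$, that law converges in total variation to the standard Gaussian law as $I_1\to\infty$ [19]. Take $I_1$ large enough that the distance is at most $0.01$ for all $L\le R^2/\varepsilon^2$.

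The observation is a function of $U_1$ and the pair $(\Xi,\ \Xi\Theta+\Xi'/4)$. Let $\mathbb P_\Theta$ be the law of this pair when $\Xi$ and $\Xi'$ are independent and standard Gaussian. We obtain a randomized estimator that succeeds with probability at least $0.65$ under every $\mathbb P_\Theta$ with $\|\Theta\|\le\theta_0$. Conditioning on $\Xi$ gives

$$\operatorname{KL}(\mathbb P_\Theta\,\|\,\mathbb P_{\Theta'})=8\,\mathbb E\|\Xi(\Theta-\Theta')\|^2=8L\|\Theta-\Theta'\|^2 . \tag{10}$$

We finish with the standard two-point and Fano arguments [20].

*Step 3: part (a).* For $\varepsilon\le\theta_0^2/2$, take two points on one ray of $\mathbb V$, with norms $\theta_0/2$ and $\theta_0/2+\varepsilon/\theta_0$. Their scores differ by more than $100\varepsilon/R$. The estimator distinguishes them, so the two laws are at total variation distance at least $0.3$. Pinsker's inequality and (10) give $8L\varepsilon^2/\theta_0^2\ge0.18$.

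*Step 4: part (b).* Let $\Lambda=2e^4$ and assume $\Lambda\varepsilon\le\theta_0$. In the ball of radius $\Lambda\varepsilon$ about $0$ in $\mathbb V$, choose a maximal set of $k$ points whose cores are pairwise more than $2\varepsilon$ apart in $d$.

The map $\Theta\mapsto\mathcal G_\Theta$ is an affine isometry for the Frobenius norm. The number of relabelings is at most $R!\,4^R\le e^{R^2}\le e^{3m}$. By maximality, the ball is covered by $ke^{3m}$ balls of radius $2\varepsilon$. Comparing volumes gives $k\ge(\Lambda/2)^me^{-3m}=e^m$.

A successful estimate identifies the chosen point. Fano's inequality, with the mutual information bounded by $\max_\Theta\operatorname{KL}(\mathbb P_\Theta\|\mathbb P_0)$, yields

$$0.65\le\frac{8L\Lambda^2\varepsilon^2+\log2}{m}.$$

Since $m\ge3$, we conclude that $L\ge cm/\varepsilon^2$, and $m\ge R^2/3$. ∎

Compressing the other two modes can only remove information, and the roles of the modes can be exchanged. Thus, for bounded $\kappa$, $1/\gamma$ and $\beta$ and constant failure probability, Claim 7 is optimal for the core in both $R$ and $\varepsilon$. For fixed $R\ge3$, it is also optimal in $\varepsilon$ for the score.

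The restriction $R\ge3$ cannot be dropped. By (1), the tensor $(\mathcal X-\mathcal T)\times_1A_1^T\times_2A_2^T\times_3A_3^T$ vanishes at every entry with two equal indices. For $R\le2$ this covers all entries, so every fit with full column rank factors has $\mathcal G=\mathcal I$.

Finally, (9) yields a converse to Claim 1.

**Claim 9.** *Let $R\ge3$, let $\mathbb F_n\subseteq\mathbb R^{I_n}$ be subspaces of dimension at least $R$, and let $U_n$ be injective on $\mathbb F_n$. The compression preserves the CORCONDIA of every regular tensor in $\mathbb F_1\otimes\mathbb F_2\otimes\mathbb F_3$ if and only if each $U_n$ is a positive multiple of an isometry on $\mathbb F_n$.*

*Proof.* Sufficiency is Claim 1. For necessity, let $a_{n1},\dots,a_{nR}$ be any $R$ members of an orthonormal basis of right singular vectors of $U_n|_{\mathbb F_n}$, with singular values $s_{nr}>0$. Put

$$\mathcal X=[\![A_1,A_2,A_3]\!]+\theta\,a_{11}\circ a_{22}\circ a_{33}.$$

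Both $A_n$ and $U_nA_n$ have orthogonal columns. For small $\theta>0$, (9) shows that $\mathcal X$ is regular with the first term as its fit. After balancing and rescaling, it also shows that the image of this term is the fit of $\mathcal X'$.

Each core differs from $\mathcal I$ in one entry. For $\mathcal X$ this entry is $\theta$, and for $\mathcal X'$ it is

$$\theta\,s_{11}s_{22}s_{33}\Big/\prod_{n,r\le3}s_{nr}^{1/3}.$$

Preservation therefore forces $s_{11}s_{22}s_{33}=\prod_{n,r\le3}s_{nr}^{1/3}$. Exchanging $a_{11}$ and $a_{12}$ leaves the right side unchanged, so $s_{11}=s_{12}$. These were arbitrary singular values of $U_1|_{\mathbb F_1}$, so all of them are equal. The other modes follow by symmetry. ∎

## 5. Conclusion

Core consistency is stable under compression without an exact model and without any containment of fibers in rowspaces. For regular tensors, random compression preserves the refitted core at a size independent of the original dimensions, and the order $R^2/\varepsilon^2$ is optimal among data-independent modewise schemes. Compression onto leading singular vectors needs only order $R^{3/2}/\varepsilon$, so adapting to the data gives a provable advantage.

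These results concern global least squares fits and say nothing about the convergence of a particular fitting algorithm. We have not optimized the powers of $\kappa$ and $\gamma$. The optimal dependence on $R$ when only the score is required remains open.
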